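# Strong equilibria of mean field games with privately observed common noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mean field games in which each player receives a private signal about the common noise, together with a noisy observation of her own state and of the population. The data are bounded, the drifts Lipschitz, the costs uniformly continuous, the volatilities constant and the control set compact. Strategies may be randomized and relaxed. If the conditional expectation operator of the signal is compact on bounded functions, then every such game has a strong equilibrium, without monotonicity, convexity or a short horizon. The strong equilibria are then exactly the limits of approximate $N$-player Nash equilibria. For signals that are uninformative on some initial time interval, compactness is also necessary: otherwise some game with path dependent costs has no strong equilibrium. Existence also fails for the signal $W^0+\varepsilon B$ received from time zero, where $B$ is a private Brownian motion, for every $\varepsilon>0$.

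## 1 Introduction

This paper asks what the players of a mean field game may know about the common noise if the game is to have a *strong* equilibrium. By this we mean an equilibrium whose flow of measures is a non-anticipative function of the common noise alone.

When the common noise $W^0$ is public, the fixed point argument of the deterministic theory breaks down, because conditional laws given $W^0$ do not range over a compact set. Carmona–Delarue–Lacker [5] therefore introduced weak equilibria, which may depend on further common randomness, and proved that they exist in great generality. Lacker [15] identified them with the limits of approximate Nash equilibria. Strong equilibria have been obtained under extra structure, such as monotonicity [4, 5], translation invariance [16], or a restricted form of conditioning [24].

Cerenzia and Palmer [6] proposed to treat the equilibrium as a *lifted functional* of the noise path, so that deterministic tools might produce strong solutions. They also formulated a game in which each player sees $W^0$ and a noisy observation of her state (their Problem 4). They solved it for linear-quadratic Gaussian data and discussed its $N$-player origin heuristically. We keep their state and observation equations and make the information about $W^0$ a parameter of the problem.

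Privately observed aggregate shocks are familiar in economics, where they lead to Townsend's problem of forecasting the forecasts of others [25]. The mean field literature treats partial observation of the individual state [21], learning about a hidden static parameter [7, 22], and numerical methods in discrete time [26]. We know of no earlier characterization of the private signals for which strong equilibria always exist.

### Conceptual Overview

The state and the observation of a typical player are
$$
\begin{aligned}
dX_t&=b(t,X_t,\mu_t,W^0,\alpha_t)\,dt+\sigma\,dW_t+\sigma^0dW^0_t+\sigma^1dS_t,\\
dZ_t&=h(t,X_t,\mu_t,W^0)\,dt+d\widetilde W_t .
\end{aligned}\tag{1.1}
$$
She sees $Z$ and an exogenous signal $S$. Given $W^0$, the signals of different players are independent. The information in [6] corresponds to $S=W^0$.

If every player evaluates a function $\varphi$ of her signal up to time $t$, the population average is
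$$
\mathsf K_t\varphi=\mathbb E[\varphi(S_{\le t})\mid W^0].
$$
We call $S$ *compact* if, for every $t<T$, the set $\{\mathsf K_t\varphi:|\varphi|\le1\}$ is relatively compact in $L^2$. We say that $S$ *starts late* if $S_{\le t_1}$ is independent of $W^0$ for some $t_1\in(0,T)$. This only means that the players can act before they learn anything, and any signal starts late after an arbitrarily short delay.

**Theorem 1.1.** *Consider the games of Section 3: bounded data, Lipschitz $b$ and $h$, uniformly continuous costs, a compact control set, and randomized relaxed strategies.*

1. *If $S$ is compact, every game has a strong equilibrium. The strong equilibria are exactly the subsequential limits of approximate Nash equilibria of the $N$-player games.*
2. *If $S$ starts late and is not compact, there is a game that has $\delta_N$-Nash equilibria with $\delta_N\to0$ but no strong equilibrium.*
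3. *Let $S=W^0+\varepsilon B$, with $B$ an independent Brownian motion and $\varepsilon>0$. There is a game with running cost $|a|^2$ and no strong equilibrium.*

Thus, among signals that start late, compactness is necessary and sufficient for every game to have a strong equilibrium. Appendix A verifies the following examples.

| Signal | Compact |
|---|---|
| none, so that $W^0$ is seen only through $Z$ | yes |
| $dS_t=W^0_t\,dt+\varepsilon\,dB_t$ | yes |
| exact readings of $W^0$ at private Poisson times | yes |
| one exact reading at a common date in $(0,T)$ | no |
| $W^0+\varepsilon B^H$, with $B^H$ a fractional Brownian motion | if and only if $H<1/2$ |

The idea behind part 1 is that strategies are weakly compact, and a compact signal turns weak convergence of strategies into strong convergence of the population. A noncompact signal instead lets the population track a sequence of functions of $W^0$ that tends to zero weakly but not in norm. For parts 2 and 3 we build a game that always pushes the population further along this sequence.

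### Reader's Guide

Section 2 defines signals and strategies and contains the one lemma that uses compactness. Section 3 formulates the games. Sections 4 and 5 prove part 1. Section 4 also shows that, without a signal, equilibrium flows are Lipschitz lifted functionals, and it gives a class of games whose equilibria use ordinary feedback controls. Sections 6 and 7 prove parts 2 and 3, and can largely be read directly after Section 3.

## 2 Notation and technical preliminaries

Let $\Omega=C([0,T];\mathbb R^{d_0})$ carry Wiener measure, with canonical process $W^0$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for $L^2$ inner products and norms, and $Y_{\le t}$ for a path $Y$ stopped at $t$. The space $\mathcal P(\mathbb R^d)$ carries the complete metric
$$
\mathbf d(\mu,\mu')=\sup\Big\{\int\phi\,d(\mu-\mu'):|\phi|\le1,\ \mathrm{Lip}\,\phi\le1\Big\}.
$$
Constants $C$ depend only on the data of the game.

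**Definition 2.1.** A *signal* is a finite dimensional càdlàg process $S$, continuous at $T$, such that for each $t$ the conditional law of $S_{\le t}$ given $W^0$ depends only on $W^0_{\le t}$.

The operator $\mathsf K_t$ is an $L^2$ contraction with adjoint $\mathsf K_t^*\phi=\mathbb E[\phi(W^0)\mid S_{\le t}]$. Hence $S$ is compact if and only if $\|\mathsf K_t\varphi_n\|\to0$ for every $t<T$ and every uniformly bounded, weakly null sequence $\varphi_n$.

Let $A$ be a compact metric space. A *relaxed control* is a measure $\Lambda=\Lambda_t(da)\,dt$ on $[0,T]\times A$ with each $\Lambda_t$ a probability. Its restriction to $[0,t]\times A$ is denoted $\Lambda_{\le t}$. Relaxed controls form a compact metrizable space $\mathcal V$, on which $\Lambda\mapsto\int\psi\,d\Lambda$ is continuous for every bounded Borel $\psi(t,a)$ that is continuous in $a$.

We work under a reference measure for which the four objects
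$$
(W^0,S),\qquad \xi,\qquad (\xi',W),\qquad Z
$$
are independent. Here $W$ and $Z$ are standard Brownian motions, and $\xi,\xi'$ are the observed and hidden parts of the initial state. Let $V$ denote the whole collection. The player observes $O=(\xi,S,Z)$.

**Definition 2.2.** A *strategy* is a probability kernel $q(O,d\Lambda)$ such that, for each $t$, the law of $\Lambda_{\le t}$ under $q(O,\cdot)$ is almost surely a function of $O_{\le t}$.

These are relaxed versions of the wide-sense controls of Fleming–Pardoux [8]. They include all ordinary controls adapted to $O$.

Write $q\psi=\int\psi(\Lambda)\,q(O,d\Lambda)$. We give the set $\mathcal Q$ of strategies the topology of weak-$*$ convergence of $q\psi$ in $L^\infty$, for all $\psi\in C(\mathcal V)$. The set of all kernels is convex, compact and metrizable in this topology. The condition in Definition 2.2 is linear and closed, so $\mathcal Q$ has the same three properties.

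Let $R^q$, with expectation $\mathbb E^q$, be the law of $(V,\Lambda)$ when $\Lambda$ has conditional law $q(O,\cdot)$ given $V$. Set
$$
\mathcal G_t=\sigma(W^0,S,\xi,\xi',W,Z_{\le t},\Lambda_{\le t}).
$$
By Definition 2.2, $Z$ is a $(\mathcal G_t)$-Brownian motion under $R^q$. For a bounded progressive process $k$, let
$$
L_t(k)=\exp\Big(\int_0^tk_s\cdot dZ_s-\frac12\int_0^t|k_s|^2ds\Big).
$$
The inequality $|e^x-e^y|\le(e^x+e^y)|x-y|$, Cauchy–Schwarz and Itô's isometry give
$$
\mathbb E^q\big[|L_t(k)-L_t(k')|\,\big|\,W^0\big]^2\le C\,\mathbb E^q\Big[\int_0^t|k_s-k'_s|^2ds\,\Big|\,W^0\Big],\tag{2.1}
$$
where $C$ depends only on $T$ and the bounds on $k,k'$.

**Lemma 2.3.** *Let $S$ be compact. Let $\Psi(V,\Lambda)$ be Borel and continuous in $\Lambda$, with $\mathbb E\sup_\Lambda|\Psi|<\infty$. Then $q\mapsto\mathbb E^q[\Psi\mid W^0]$ is continuous from $\mathcal Q$ to $L^1(\Omega)$.*

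*Proof.* View $\Psi$ as an integrable $C(\mathcal V)$-valued function of $V$. For every $q$, the map $\Psi\mapsto\mathbb E^q[\Psi\mid W^0]$ is a contraction into $L^1(\Omega)$. It therefore suffices to treat a total family. We use
$$
\Psi=u(W^0)\,v(O_{\le t})\,w(\xi',W)\,\psi(\Lambda_{\le t}),\qquad t<T,
$$
with $u,v,w$ bounded Borel and $\psi$ continuous. This family is total by the Stone–Weierstrass theorem and the continuity of $O$ at $T$.

For such $\Psi$,
$$
\mathbb E^q[\Psi\mid W^0]=u\;\mathbb E[w]\;\mathsf K_t\varphi_q,\qquad \varphi_q=\mathbb E[v\cdot q\psi\mid S].
$$
By Definition 2.2, $\varphi_q$ is a function of $S_{\le t}$. If $q_n\to q$, then $\varphi_{q_n}-\varphi_q$ is uniformly bounded and weakly null. Hence $\|\mathsf K_t(\varphi_{q_n}-\varphi_q)\|\to0$. ∎

## 3 Problem formulations

A *game* consists of the set $A$, the laws of $\xi$ and $\xi'$ on some $\mathbb R^d$, constant matrices $\sigma,\sigma^0,\sigma^1$ (possibly degenerate), and bounded Borel functions
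$$
b(t,x,\mu,\omega,a),\qquad h(t,x,\mu,\omega),\qquad f(t,x,\mu,\omega,a),\qquad g(x,\mu,\omega).
$$
We assume:

- $b,h,f$ depend on $\omega$ only through $\omega_{\le t}$;
- $b$ and $h$ are Lipschitz in $(x,\mu)$, uniformly in the other variables, and $b$ is continuous in $a$;
- $f$ and $g$ are uniformly continuous in $(x,\mu,a)$, uniformly in $(t,\omega)$.

**Problem 1 (the mean field game).** A *flow* is a measurable $\mathcal P(\mathbb R^d)$-valued process $\mu$ adapted to the completed filtration of $W^0$. We identify modifications. Given a flow, let $X$ be the pathwise solution of
$$
X_t=\xi+\xi'+\int_0^t\!\!\int_Ab(s,X_s,\mu_s,W^0,a)\,\Lambda_s(da)\,ds+\sigma W_t+\sigma^0W^0_t+\sigma^1S_t.\tag{3.1}
$$
By Gronwall's lemma, $X$ is continuous in $\Lambda$ for the uniform norm when $V$ is fixed.

Put $k_t=h(t,X_t,\mu_t,W^0)$, $L=L(k)$ and $P^{q,\mu}=L_TR^q$. By Girsanov's theorem, $\widetilde W=Z-\int k\,dt$ is a $P^{q,\mu}$-Brownian motion independent of $\mathcal G_0$, and the law on $\mathcal G_0$ is unchanged. So $P^{q,\mu}$ realizes (1.1). Define
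$$
J(q;\mu)=\mathbb E^q\Big[L_T\Big(\int_0^T\!\!\int_Af(t,X_t,\mu_t,W^0,a)\,\Lambda_t(da)\,dt+g(X_T,\mu_T,W^0)\Big)\Big].
$$
Let $\Phi^q(\mu)_t$ be the conditional law of $X_t$ given $W^0$ under $P^{q,\mu}$. It is a flow by Definitions 2.1 and 2.2. Both $J(q;\mu)$ and $\Phi^q(\mu)$ are affine in $q$.

A *strong equilibrium* is a pair $(\mu,q)$ such that $\mu=\Phi^q(\mu)$ and $q$ minimizes $J(\cdot\,;\mu)$ on $\mathcal Q$. As in [5], the word "strong" refers to the flow.

**Problem 2 (the $N$-player game).** Given $\mathbf q=(q_1,\dots,q_N)\in\mathcal Q^N$, let the *records* $(\xi^i,\xi'^i,W^i,S^i,Z^i,\Lambda^i)$ be conditionally independent given $W^0$, the $i$th distributed as under $R^{q_i}$. Call the joint law $R^{\mathbf q}$.

Let $X^1,\dots,X^N$ solve (3.1) with $\mu_t$ replaced by $\mu^N_t=\frac1N\sum_j\delta_{X^j_t}$. Put
$$
k^i_t=h(t,X^i_t,\mu^N_t,W^0),\qquad P^N=\prod_iL_T(k^i)\,R^{\mathbf q}.
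$$
The cost $J^N_i(\mathbf q)$ is the $P^N$-expectation of player $i$'s running and terminal costs, evaluated at $\mu^N$. A profile is a *$\delta$-Nash equilibrium* if no player gains more than $\delta$ by switching to another element of $\mathcal Q$. The players react to one another through their observations $Z^i$.

**Lemma 3.1.** *For every signal, every $q\in\mathcal Q$ and all flows $\mu,\mu'$,*
$$
\mathbf d\big(\Phi^q(\mu)_t,\Phi^q(\mu')_t\big)^2\le C\int_0^t\mathbf d(\mu_s,\mu'_s)^2ds\quad\text{a.s.}\tag{3.2}
$$
*Consequently $\Phi^q$ has a unique fixed point $\mu^q$. Moreover, for a modulus of continuity $\varpi$,*
$$
\sup_q|J(q;\mu)-J(q;\mu')|\le\varpi\Big(\mathbb E\,\mathbf d(\mu_T,\mu_T')+\int_0^T\mathbb E\,\mathbf d(\mu_t,\mu'_t)\,dt\Big).\tag{3.3}
$$

*Proof.* Gronwall's lemma gives $|X_t-X'_t|\le C\int_0^t\mathbf d(\mu_s,\mu'_s)\,ds$. Hence $\int_0^t|k_s-k'_s|^2ds\le C\int_0^t\mathbf d(\mu_s,\mu'_s)^2ds$. Both bounds are functions of $W^0$.

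Since $\int\phi\,d\Phi^q(\mu)_t=\mathbb E^q[L_t\phi(X_t)\mid W^0]$, these bounds and (2.1) give (3.2). Picard iteration gives the fixed point. The same bounds give (3.3), because $f$ and $g$ are bounded and uniformly continuous. ∎

## 4 Existence for compact signals

**Theorem 4.1.** *If $S$ is compact, then $q\mapsto\mu^q_t$ is continuous in probability for each $t$, and $(q',q)\mapsto J(q';\mu^q)$ is continuous on $\mathcal Q^2$. Every game has a strong equilibrium.*

*Proof.* **Step 1: the likelihood.** Fix a flow $\mu$ and a bounded $\Psi$ as in Lemma 2.3. We claim that
$$
q\mapsto\mathbb E^q[L_T\Psi\mid W^0]\quad\text{is continuous into }L^1(\Omega).\tag{4.1}
$$
The lemma does not apply directly, since $L_T$ contains a stochastic integral.

Divide $[0,T]$ into $n$ equal cells. Let $k^{(n)}$ vanish on the first cell, and on each later cell let it equal the mean of $k$ over the preceding one. The maps $k\mapsto k^{(n)}$ are contractions of $L^2(0,T)$ that converge strongly to the identity, hence uniformly on compact sets. For fixed $V$, the map $\Lambda\mapsto k\in L^2(0,T)$ is continuous on the compact space $\mathcal V$. Thus $\sup_\Lambda\|k-k^{(n)}\|_{L^2(0,T)}\to0$ for each $V$. By bounded convergence and (2.1),
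$$
\sup_q\mathbb E^q|L_T-L_T(k^{(n)})|\to0 .
$$
The variable $L_T(k^{(n)})$ is continuous in $\Lambda$. It is dominated by the integrable variable $\exp(\|h\|_\infty\sum_j|\Delta_jZ|)$, where $\Delta_jZ$ are the increments over the cells. Lemma 2.3 therefore applies to $L_T(k^{(n)})\Psi$, and (4.1) follows by uniform approximation.

**Step 2: the flow.** Let $q_n\to q$. Apply (4.1) with the flow $\mu^q$ and $\Psi=\phi(X_t)$, for $\phi$ in a countable convergence determining class. This gives, for each $t$,
$$
\epsilon_n(t):=\mathbb E\,\mathbf d\big(\Phi^{q_n}(\mu^q)_t,\mu^q_t\big)^2\to0 .
$$
By (3.2), the function $y_n(t)=\mathbb E\,\mathbf d(\mu^{q_n}_t,\mu^q_t)^2$ satisfies $y_n(t)\le2\epsilon_n(t)+C\int_0^ty_n(s)\,ds$. Gronwall's lemma and bounded convergence give $y_n(t)\to0$.

**Step 3: the fixed point.** By (4.1), $J(\cdot\,;\mu)$ is continuous for each flow $\mu$. With Step 2 and (3.3), this proves that $J(q';\mu^q)$ is jointly continuous. It is also affine in $q'$.

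Hence the correspondence $q\mapsto\operatorname{argmin}J(\cdot\,;\mu^q)$ has a closed graph and nonempty convex values. On a compact convex subset of a locally convex space, such a correspondence has a fixed point $q$ by the Kakutani–Fan–Glicksberg theorem [10]. Then $(\mu^q,q)$ is a strong equilibrium. ∎

In the absence of a signal, the equilibrium flow has the path-by-path form sought in [6].

**Corollary 4.2.** *Suppose that $S=0$, and that $b$ and $h$ depend on $\omega$ only through $\omega_t$, in a Lipschitz way. Then a strong equilibrium exists, and every equilibrium flow has the form $\mu_t=\hat\mu(t,W^0,W^0_t)$. Here $\hat\mu(t,\omega,y)$ is defined for every càdlàg path $\omega$, is the translate by $\sigma^0y$ of a measure $\tilde\mu(t,\omega)$, and satisfies*
$$
\mathbf d\big(\hat\mu(t,\omega,y),\hat\mu(t,\omega',y')\big)\le C\big(|y-y'|+\|\omega-\omega'\|_{L^2(0,t)}\big).
$$

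*Proof.* The zero signal is compact. Under $R^q$ the record is now independent of $W^0$, so any càdlàg path $\omega$ may be substituted for $W^0$ in the fixed point problem of Lemma 3.1.

Write that problem in terms of $X_t-\sigma^0\omega_t$ and its law $\tilde\mu(t,\omega)$. The new coefficients are Lipschitz in the state, the law and $\omega_t$. The proof of (3.2) shows that $y(t)=\mathbf d(\tilde\mu(t,\omega),\tilde\mu(t,\omega'))^2$ satisfies
$$
y(t)\le C\int_0^t\big(y(s)+|\omega_s-\omega'_s|^2\big)\,ds .
$$
Gronwall's lemma finishes the proof. ∎

Partially observed problems can lack ordinary optimal controls even for a single player [2]. Randomization is unnecessary, however, when the control acts through an observed nondegenerate coordinate.

**Proposition 4.3.** *Let $A\subset\mathbb R^e$ be compact and convex, and assume the following.*

- *$S=(S',B)$, where $B$ is a Brownian motion independent of $(W^0,S')$.*
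- *$X=(Y,X')$, where $dY=\alpha\,dt+dB$ and $Y_0$ is a function of $\xi$. Neither $\alpha$ nor $B$ appears in the equation for $X'$.*
- *$f=\ell(a)+f'(t,x,\mu,\omega)$ with $\ell$ strictly convex.*

*Then every optimal strategy, for any flow, has $\Lambda_t=\delta_{\hat\alpha_t}$ with $\hat\alpha$ adapted to $(\xi,S',Y,Z)$. If $S'$ is compact, there is a strong equilibrium in such feedback controls.*

*Proof.* Work under $R^q$. Set $\alpha_t=\int a\,\Lambda_t(da)$ and
$$
\mathcal Y_t=\sigma(W^0,\xi,\xi',W,S',Y_{\le t},Z_{\le t}),\qquad\hat\alpha_t=\mathbb E^q[\alpha_t\mid\mathcal Y_t].
$$
By Definition 2.2, the conditional law of $(\xi,B_{\le t},Z_{\le t},\Lambda_{\le t})$ given $(W^0,\xi',W,S')$ depends only on $S'_{\le t}$. Hence $\hat\alpha$ is adapted to $(\xi,S',Y,Z)$.

Put $\hat B=Y-Y_0-\int\hat\alpha\,dt$ and $\hat\Lambda_t=\delta_{\hat\alpha_t}$. By Lévy's theorem, $(\hat B,Z)$ is a $(\mathcal Y_t)$-Brownian motion. Its increments after $t$ are thus independent of $\mathcal Y_t$. Together with the property of conditional laws just noted, this shows that the law of $\hat\Lambda_{\le t}$ given $(W^0,\xi,\xi',W,S',\hat B,Z)$ depends only on $(\xi,S',\hat B,Z)_{\le t}$. So replacing $(B,\Lambda)$ by $(\hat B,\hat\Lambda)$ produces the law $R^{\hat q}$ of a strategy $\hat q$.

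The replacement changes neither $X$ nor $L$, and $L_t$ is $\mathcal Y_t$-measurable. By Jensen's inequality,
$$
J(q;\mu)-J(\hat q;\mu)=\int_0^T\mathbb E^q\Big[L_t\Big(\int\ell\,d\Lambda_t-\ell(\hat\alpha_t)\Big)\Big]dt\ge0,
$$
with equality only if $\Lambda=\hat\Lambda$. Finally, integrating out $B$ shows that $S$ is compact when $S'$ is. ∎

### Comparison with the literature

Weak compactness of strategies with a fixed information marginal is the method of Milgrom–Weber [18] and Balder [1] for static Bayesian games. They assume that the joint law of the players' signals is absolutely continuous with respect to the product of its marginals. Appendix A shows that this condition implies compactness, and compares the two for Gaussian signals.

The reference measure comes from [8]. Here it removes the dependence of the information $Z$ on the equilibrium. The path-by-path game of Friz–Gasteratos–Horst–Theodorakopoulos [9] differs from ours in that its players are told the whole noise path at the start.

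## 5 The $N$-player limit

**Proposition 5.1.** *For every signal and every game there are numbers $\epsilon_N\to0$ with the following property. For every profile $\mathbf q$ with average $\bar q=\frac1N\sum_iq_i$, and all $i$, $q'\in\mathcal Q$ and $t$,*
$$
\big|J^N_i(q',\mathbf q_{-i})-J(q';\mu^{\bar q})\big|\le\epsilon_N,\qquad\mathbb E^{P^N}\mathbf d(\mu^N_t,\mu^{\bar q}_t)\le\epsilon_N .
$$

*Proof.* **Step 1: decoupled players.** Write $\mu=\mu^{\bar q}$. Let $\bar X^i$ and $\bar k^i$ be the state and observation drift of player $i$ computed with $\mu$ in place of $\mu^N$. Put $\bar P=\prod_iL_T(\bar k^i)R^{\mathbf q}$.

Under $\bar P$ the $\bar X^i_t$ are conditionally independent given $W^0$. Their average conditional law is $\Phi^{\bar q}(\mu)_t=\mu_t$. Define
$$
\Delta_t=\mathbf d\Big(\frac1N\sum_i\delta_{\bar X^i_t},\mu_t\Big),\qquad\bar\Delta_t=\mathbb E^{\bar P}[\Delta_t\mid W^0],\qquad e_N=\frac1N+\sup_{t,\mathbf q}\mathbb E\bar\Delta_t^2 .
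$$
Since $b$ is bounded, the laws of the $\bar X^i_t$ are tight, uniformly in $i,t,\mathbf q$. Given $\epsilon>0$, choose a ball carrying mass $1-\epsilon$ and a finite $\epsilon$-net of the test functions on that ball. A variance bound for each function in the net gives $\mathbb E\bar\Delta_t\le C\epsilon+C_\epsilon N^{-1/2}$. As $\Delta_t\le2$, we obtain $e_N\to0$.

**Step 2: entropy.** Gronwall's lemma gives the pathwise bound
$$
\max_i|X^i_t-\bar X^i_t|+\mathbf d(\mu^N_t,\mu_t)\le C\Big(\Delta_t+\int_0^t\Delta_s\,ds\Big).\tag{5.1}
$$
The relative entropy of $P^N$ with respect to $\bar P$ up to time $t$ is therefore
$$
\mathcal H_t=\frac12\sum_i\mathbb E^{P^N}\!\int_0^t|k^i_s-\bar k^i_s|^2ds\le CN\int_0^t\mathbb E^{P^N}\Delta_s^2\,ds .
$$
Changing one $\bar X^i_t$ changes $\Delta_t$ by at most $2/N$. The bounded differences inequality [17], applied conditionally on $W^0$, gives $\bar P(|\Delta_t-\bar\Delta_t|>u)\le2e^{-Nu^2/2}$. Hence $\mathbb E^{\bar P}\exp\big(\frac N4(\Delta_t-\bar\Delta_t)^2\big)\le3$.

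Both measures give $W^0$ the same law. The entropy inequality thus yields
$$
\mathbb E^{P^N}\Delta_t^2\le2\,\mathbb E\bar\Delta_t^2+\frac8N(\mathcal H_t+\log3).
$$
By Gronwall's lemma, $\mathbb E^{P^N}\Delta_t^2\le Ce_N$. With (5.1), this proves the second assertion.

**Step 3: one player.** By (5.1) and uniform continuity, replacing $(X^i,\mu^N)$ by $(\bar X^i,\mu)$ in player $i$'s cost causes an error that tends to zero uniformly.

Let $P^{N,i}$ be obtained from $P^N$ by replacing the single factor $L_T(k^i)$ by $L_T(\bar k^i)$. The entropy of $P^N$ with respect to $P^{N,i}$ is at most $Ce_N$. By Pinsker's inequality, the two measures are $C\sqrt{e_N}$-close in total variation.

Under $R^{\mathbf q}$, the $Z^j$ with $j\ne i$ remain Brownian motions when the entire record of player $i$ is revealed at time zero. So $\prod_{j\neq i}L_T(k^j)$ has conditional mean one given that record and $W^0$. Under $P^{N,i}$, the record and $W^0$ therefore have law $P^{q_i,\mu}$. We conclude that
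$$
\sup_{\mathbf q,i}\big|J^N_i(\mathbf q)-J(q_i;\mu^{\bar q})\big|\to0 .
$$

Finally, replacing $q_i$ by $q'$ changes $\Phi^{\bar q}(\mu)_t$ by at most $2/N$. By (3.2) it changes $\mu^{\bar q}_t$ by at most $C/N$. Now (3.3) gives the first assertion. ∎

**Theorem 5.2.** *Let $S$ be compact, and let $\mathbf q^N$ be $\delta_N$-Nash equilibria with $\delta_N\to0$. Then every subsequence has a further subsequence along which, for some strong equilibrium $(\mu,q)$,*
$$
\bar q^N\to q,\qquad\mathbb E^{P^N}\mathbf d(\mu^N_t,\mu_t)\to0\quad\text{for every }t.
$$
*Conversely, if $(\mu,q)$ is a strong equilibrium, then $(q,\dots,q)$ is a $2\epsilon_N$-Nash equilibrium, and its empirical measures converge to $\mu$ in the same sense.*

*Proof.* Apply Proposition 5.1 to both sides of each Nash inequality and average over the players. Since $J$ is affine in the strategy,
$$
J(\bar q^N;\mu^{\bar q^N})\le J(q';\mu^{\bar q^N})+\delta_N+2\epsilon_N\qquad\text{for all }q'\in\mathcal Q .
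$$
Pass to a subsequence with $\bar q^N\to q$. By Theorem 4.1, $(\mu^q,q)$ is a strong equilibrium and $\mu_t^{\bar q^N}\to\mu^q_t$ in probability. Proposition 5.1 gives the convergence of $\mu^N$, and also the converse. ∎

### Comparison with the literature

Step 2 is the relative entropy method of Jabin–Wang [13]. With public noise, the limits of approximate open-loop equilibria are the weak equilibria [15]. Theorem 5.2 shows that a compact signal leaves no extra common randomness in the limit, even though the players observe the population through $Z^i$.

## 6 A game without equilibrium

We first describe a family of games used in this section and the next. The players make forecasts about their own future average action, and later they act.

The parameters are:

- times $0<t_1<t_2<T$, and constants $\eta\in(0,\frac12]$ and $r,\gamma\in(0,1]$;
- continuous functions $e_j:\Omega\to[-1,1]$, $j\ge1$, whose span is dense in $L^2(\Omega)$;
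- continuous functions $\phi_n:\Omega\to[-1,1]$, $n\ge0$, depending only on $\omega_{\le t_2}$.

Put $\theta_n=\exp(-2^n)$. Let $(\kappa_n)_{n\ge0}$ be the piecewise affine partition of unity on $(0,1]$ with $\kappa_n(\theta_n)=1$ and $\kappa_0=1$ on $[\theta_0,1]$. Define $\phi^\theta=\sum_n\kappa_n(\theta)\phi_n$.

Take $h=0$, no noise in the state, and $A=[-1,1]\times[0,1]\times[-1,1]$. The state has four coordinates. The coordinate $X^0$ is constant, is known to the player, and equals $j$ with probability $2^{-j}$. The others start at zero and satisfy
$$
\dot X^1=\frac{\alpha^1}{t_1}1_{[0,t_1]},\qquad\dot X^2=\frac{\alpha^2}{t_1}1_{[0,t_1]},\qquad\dot X^3=\frac{\alpha^3}{T-t_2}1_{[t_2,T]} .
$$
The population enters through two statistics:
$$
m=\int x^3\,\mu_T(dx),\qquad\theta=\eta\int\big(|x^1|+(r-x^2)_+\big)\,\mu_t(dx)\quad(t\ge t_1).
$$
In all formulas, $(x^1,x^2,x^3)$ is first projected onto $A$, where it lies along every trajectory. Both statistics are then Lipschitz in the measure, and $0\le\theta\le2\eta$. For a flow $\mu^q$, the value of $\theta$ does not depend on $t\ge t_1$.

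The cost is
$$
\int_0^{t_1}\Big(|\alpha^1_t-m\,e_{X^0}(W^0)|^2+|\alpha^2_t-m^2|^2\Big)dt+\theta^\gamma\int_{t_2}^T|\alpha^3_t-\phi^\theta(W^0)|^2dt,\tag{6.1}
$$
where $m^2$ is the square of $m$, and the last term is zero when $\theta=0$.

This is a game in the sense of Section 3. Expanding the squares turns the first integral into a running cost plus a terminal cost, and we extend $j\mapsto e_j$ to real arguments by linear interpolation. The last integrand, with its factor $\theta^\gamma$, is uniformly continuous. Indeed, it is at most $4\delta^\gamma$ for $\theta\le\delta$, and it involves only finitely many $\phi_n$ for $\theta\ge\delta$.

For bounded $U=U(W^0,\xi)$, Definition 2.2 gives
$$
\mathbb E^q[U\mid O_{\le t},\Lambda_{\le t}]=\mathbb E[U\mid\xi,S_{\le t}].
$$
So a cost $\mathbb E\int|\alpha_t-U|^2dt$ is minimized, even among randomized relaxed strategies, only by this conditional expectation. In every equilibrium, therefore,
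$$
\alpha^1_t=\mathbb E[m\,e_j\mid S_{\le t}]\ \text{ on }\{X^0=j\},\qquad\alpha^2_t=\mathbb E[m^2\mid S_{\le t}],\qquad\text{for a.e. }t\le t_1.\tag{6.2}
$$

**Theorem 6.1.** *Suppose that $S$ starts late and is not compact. Then the parameters can be chosen so that the game has no strong equilibrium, although it has $\delta_N$-Nash equilibria with $\delta_N\to0$.*

*Proof.* **Step 1: the parameters.** Choose $t_1$ so that $S_{\le t_1}$ is independent of $W^0$. Failure of compactness persists as $t$ increases, so it occurs at some $t_2\in(t_1,T)$. There is then a weakly null sequence $|\varphi_n|\le1$ such that $\phi_n=\mathsf K_{t_2}\varphi_n$ has norm bounded away from zero.

The $\phi_n$ are weakly null, and
$$
\|\mathsf K_{t_2}^*\phi_n\|\ge\langle\mathsf K_{t_2}^*\phi_n,\varphi_n\rangle=\|\phi_n\|^2 .
$$
After an $L^2$ approximation we may assume that they are continuous functions of $\omega_{\le t_2}$, bounded by one and weakly null, with $\|\mathsf K^*_{t_2}\phi_n\|^2\ge c>0$. Set
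$$
\psi_n=\frac1{T-t_2}\int_{t_2}^T\mathsf K_t\mathsf K_t^*\phi_n\,dt,\qquad|\psi|_w=\sum_j2^{-j}|\langle\psi,e_j\rangle| .
$$
Since $\|\mathsf K_t^*\phi_n\|$ increases with $t$, we have $\|\psi_n\|\ge\langle\psi_n,\phi_n\rangle\ge c$. The $\psi_n$ are weakly null. Passing to a subsequence, we may arrange that
$$
|\psi_n|_w\le\theta_{n+1},\qquad|\langle\psi_n,\psi_{n+1}\rangle|\le c^2/2 .
$$
Take $r=c^2/4$, $\eta=\frac12$ and $\gamma=1$.

For $\theta\in(0,1]$, the function $\psi^\theta=\sum_n\kappa_n(\theta)\psi_n$ has the form $s\psi_n+(1-s)\psi_{n+1}$ with $s\in[0,1]$. Also, $\kappa_n(\theta)>0$ implies $\theta>\theta_{n+1}$. Hence
$$
\|\psi^\theta\|^2\ge c^2\big(1-3s(1-s)\big)\ge r,\qquad|\psi^\theta|_w\le\theta .\tag{6.3}
$$

**Step 2: no equilibrium.** Suppose there is a strong equilibrium, so that $m$ is a function of $W^0$. By (6.2) and the choice of $t_1$, the forecasts are $\langle m,e_j\rangle$ and $\|m\|^2$. Thus $\theta$ is the constant
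$$
\theta=\tfrac12\big(|m|_w+(r-\|m\|^2)_+\big).\tag{6.4}
$$
This constant is positive. If $m\neq0$ the first term is positive, and if $m=0$ the second is.

Since $\theta>0$, optimality forces $\alpha^3_t=\mathsf K_t^*\phi^\theta$ on $[t_2,T]$. Consistency then gives $m=\psi^\theta$. By (6.3) and (6.4), $\theta\le\theta/2$, a contradiction.

**Step 3: approximate equilibria.** Let $q_n$ be the strategy
$$
\alpha^1=\langle\psi_n,e_{X^0}\rangle,\qquad\alpha^2=\|\psi_n\|^2,\qquad\alpha^3_t=\mathsf K_t^*\phi_n .
$$
For the flow $\mu^{q_n}$ we have $m=\psi_n$ and $\theta\le\theta_{n+1}$. The forecasts are optimal, and the last term of (6.1) is at most $4T\theta_{n+1}$. By Proposition 5.1, $(q_N,\dots,q_N)$ is a $(4T\theta_{N+1}+2\epsilon_N)$-Nash equilibrium. ∎

### Comparison with the literature

Best responses that oscillate faster as the stakes vanish were used by Rath–Sun–Yamashige [20] to exclude pure equilibria in static anonymous games. There, private randomization restores existence. Here it cannot, because it averages out of $m$, and the forecast of $m^2$ detects the loss.

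Harris–Reny–Robson [11] showed that dynamic games may need public randomization. Simon [23] constructed a Bayesian game with no measurable equilibrium, and Hellman–Levy [12] characterized existence for purely atomic beliefs. Theorem 6.1 applies to every noncompact signal that starts late.

## 7 The common noise observed with a Brownian error

Suppose that $dX=\alpha\,dt+\sigma\,dW+\sigma^0dW^0$ with nonzero scalars $\sigma,\sigma^0$. A player who watches only her own state then receives a multiple of the signal $W^0+\varepsilon B$. This signal does not start late. As a result $\theta$ is random, and different players hold different beliefs about it. We use hypercontractivity to show that they still agree on its order of magnitude.

**Theorem 7.1.** *For every $\varepsilon>0$, there is a game with running cost $|a|^2$ that has no strong equilibrium under the signal $W^0+\varepsilon B$.*

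*Proof.* Rescale the signal to $S=\rho W^0+\sqrt{1-\rho^2}\,B$ with $0<\rho<1$. Take $t_1=T/3$ and $t_2=2T/3$.

Write $\omega'$ and $S'$ for the paths of $W^0$ and $S$ on $[0,t_1]$, and $\omega''$ and $S''$ for their later increments. The pairs $(\omega',S')$ and $(\omega'',S'')$ are independent. Conditional expectation in either direction between $\omega'$ and $S'$ is the Mehler operator $\mathsf M$ with correlation $\rho$. The inequalities of Nelson [19] and Borell [3] state that, for $F,G\ge0$,
$$
\|F\|_{L^{1-\rho}}\|G\|_{L^{1-\rho}}\le\mathbb E[G\,\mathsf MF]\le\|F\|_{L^{1+\rho}}\|G\|_{L^{1+\rho}} .\tag{7.1}
$$

**Step 1: the game.** Choose $c\in(0,1)$ and then $\beta\ge1$ such that
$$
\rho(1+c)\le1-2/\beta,\qquad\beta(1-\rho)\ge2 .
$$
Put $\gamma=c/\beta$, $\eta=1/14$ and $n_*=3+2\log_2\beta$. Take tests of the form $e_j=e_j'(\omega')e_j''(\omega'')$, with both factors bounded by one.

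Let $\phi_n=\sin\zeta_n$, where the $\zeta_n$ are normalized increments of one coordinate of $W^0$ over disjoint subintervals of $[t_1,t_2]$. The functions
$$
\psi_n=\mathbb E\big[\mathbb E[\phi_n\mid S]\,\big|\,W^0\big]
$$
equal a fixed positive multiple of $\sin(\rho^2\zeta_n)$. They are orthogonal and have equal norms. Passing to a subsequence, we arrange that
$$
\sum_j2^{-j}|\langle\psi_n,e''_j\rangle|\le\theta_n^{2\beta}.\tag{7.2}
$$
Set $r=\|\psi_0\|^2/n_*$. Replace the last term of (6.1) by
$$
\int_{t_2}^T|\alpha^3_t-X^3_T|^2dt+\theta^\gamma|X^3_T-\phi^\theta|^2,\tag{7.3}
$$
and charge $|\alpha^i_t|^2$ at the times when $\alpha^i$ has no effect. The integral in (7.3) equals $\int_{t_2}^T|\alpha^3_t|^2dt-(T-t_2)|X^3_T|^2$. So the running cost is exactly $|a|^2$, and everything else is a terminal cost.

**Step 2: the size of $\theta$.** Suppose there is a strong equilibrium. By (6.2), $X^1_T$ and $X^2_T$ are functions of $(X^0,S')$. Hence $\theta=\mathsf MF(\omega')$, where
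$$
F(S')=\eta\,\mathbb E\big[|X^1_T|+(r-X^2_T)_+\,\big|\,S'\big]\in[0,\tfrac17].
$$
Let $p=\mathbb EF$. If $p=0$, then $\langle m,e_j\rangle=\mathbb E[X^1_T\mid X^0=j]=0$ for all $j$. This gives $m=0$ and $X^2_T=0<r$, contradicting $p=0$. So $p>0$.

Since $0\le F\le1$, (7.1) gives, for any event $E\in\sigma(\omega')$ of probability $v$,
$$
(pv)^{1/(1-\rho)}\le\mathbb E[\theta1_E]\le(pv)^{1/(1+\rho)} .
$$
In particular $\theta>0$ almost surely. For $E=\{\theta>p^{1/\beta}\}$, the upper bound gives $v^\rho\le p^{1-2/\beta}$. For $E=\{\theta<p^\beta\}$, the lower bound gives $v^\rho\le p^{\beta(1-\rho)-1}$. In both cases $v\le p^{1+c}$. Thus
$$
\mathcal B=\big\{\theta\notin[p^\beta,p^{1/\beta}]\big\}\quad\text{has probability at most }2p^{1+c}.
$$

Call $n$ *good* if
$$
\frac{\log(1/p)}{2\beta}<2^n<2\beta\log(1/p).
$$
There are at most $n_*$ good indices, and each satisfies $\theta_n^{2\beta}\le p$. Outside $\mathcal B$, we have $\kappa_n(\theta)>0$ only for good $n$. For $n=0$ this uses $\log(1/p)>1$.

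**Step 3: the action.** Given $O$, the variable $X^3_T$ is independent of $W^0$. So the expectation of the second term of (7.3) is minimal exactly when
$$
X^3_T=\frac{\mathbb E[\theta^\gamma\phi^\theta\mid S]}{\mathbb E[\theta^\gamma\mid S]}=\sum_nu_n(S')\,\mathbb E[\phi_n\mid S''],\qquad u_n=\frac{\mathsf M[\theta^\gamma\kappa_n(\theta)]}{\mathsf M[\theta^\gamma]} .
$$
This value is known at time $t_2$. A constant control attains it and makes the first term of (7.3) vanish. Every optimal strategy therefore produces this value, and
$$
m=\sum_n\mathsf Mu_n(\omega')\,\psi_n(\omega''),\qquad u_n\ge0,\qquad\sum_nu_n=1 .
$$

Let $w$ be the sum of the $u_n$ over the indices that are not good. We have $\theta^\gamma\le1$ everywhere and $\theta^\gamma\ge p^c$ outside $\mathcal B$. Hence
$$
w\le\min\Big\{1,\frac{\mathsf M1_{\mathcal B}}{p^c(1-\mathsf M1_{\mathcal B})}\Big\}\le2p^{-c}\,\mathsf M1_{\mathcal B},\qquad\text{so}\qquad\mathbb Ew\le4p .
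$$

**Step 4: the contradiction.** Orthogonality of the $\psi_n$ and Cauchy–Schwarz over the good indices give
$$
\mathbb E[m^2\mid\omega']=\|\psi_0\|^2\sum_n(\mathsf Mu_n)^2\ge r(1-\mathsf Mw)^2\ge r-2\,\mathsf Mw .
$$
By (7.2),
$$
\sum_j2^{-j}\big|\mathbb E[m\,e_j\mid\omega']\big|\le\sum_n\theta_n^{2\beta}\,\mathsf Mu_n\le p+\mathsf Mw .
$$
Because $\omega''$ is independent of $(\omega',S')$, the forecasts (6.2) are conditional expectations of $\mathbb E[m\,e_j\mid\omega']$ and $\mathbb E[m^2\mid\omega']$. Jensen's inequality gives $\mathbb E|X^1_T|\le p+\mathbb Ew$ and $\mathbb E(r-X^2_T)_+\le2\,\mathbb Ew$. Therefore
$$
p\le\eta\,(p+3\,\mathbb Ew)\le\tfrac{13}{14}\,p,
$$
which contradicts $p>0$. ∎

### Discussion of the assumptions

Theorems 4.1, 5.2, 6.1 and 7.1 together prove Theorem 1.1. The costs in both counterexamples are continuous, but they depend on the path of the common noise. We do not know whether the late start can be removed from Theorem 6.1 for every signal. The existence theorem does not cover controlled volatility or unbounded data such as the linear-quadratic examples of [6].

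## Appendix A. Which signals are compact

**Proposition A.1.**

1. *Let $S,\tilde S$ be conditionally independent copies of the signal given $W^0$, each with law $\nu$. If their joint law is absolutely continuous with respect to $\nu\otimes\nu$, then $S$ is compact.*
2. *Let $(W^0,S)$ be jointly centered Gaussian, and let $\mathsf k_t$ be the restriction of $\mathsf K_t$ to the Gaussian Hilbert space spanned by $S_{\le t}$. Then $S$ is compact if and only if, for every $t<T$, $\mathsf k_t$ is a compact operator of norm less than one.*

*Proof.* (1) Let $\varphi_n$ be uniformly bounded and weakly null. Then $\varphi_n\otimes\varphi_n\to0$ weak-$*$ in $L^\infty(\nu\otimes\nu)$. Testing against the joint density gives
$$
\|\mathsf K_t\varphi_n\|^2=\mathbb E[\varphi_n(S_{\le t})\varphi_n(\tilde S_{\le t})]\to0 .
$$

(2) On the $n$th Wiener chaos, $\mathsf K_t$ acts as the $n$th symmetric tensor power of $\mathsf k_t$ [14, Chapter 4]. If $\mathsf k_t$ is compact with norm less than one, these powers are compact and their norms tend to zero. So $\mathsf K_t$ is compact on $L^2$.

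If $\mathsf k_t$ is not compact, there are orthonormal $\zeta_n$ with $\|\mathsf k_t\zeta_n\|$ bounded away from zero. The functions $\sin\zeta_n$ are weakly null, whereas
$$
\mathsf K_t\sin\zeta_n=e^{-(1-\|\mathsf k_t\zeta_n\|^2)/2}\sin(\mathsf k_t\zeta_n)
$$
does not tend to zero in norm.

If $\mathsf k_t$ is compact with norm one, some $\zeta\ne0$ satisfies $\mathsf k_t\zeta=\zeta$. Then $\mathsf K_t$ fixes the sequence $\sin(n\zeta)$, which is weakly null but not null in norm. ∎

In the Gaussian case, let $\rho_j<1$ be the singular values of $\mathsf k_t$. Compactness asks only that $\rho_j\to0$. The signals of two players have canonical correlations $\rho_j^2$, so by the Feldman–Hájek theorem, absolute continuity requires $\sum_j\rho_j^4<\infty$.

We now verify the examples of the introduction.

*Observation through a drift.* If $dS=W^0_t\,dt+\varepsilon\,dB$, each conditional law of $S$ is equivalent to the law of $\varepsilon B$. Part 1 applies.

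*Private readings.* The Poisson times of two players are independent, and almost surely positive and distinct. Given these times, the readings form a nondegenerate Gaussian vector. Part 1 applies again.

*A common reading.* If every player reads $W^0_{t_0}$, then $\mathsf k_t$ has norm one for $t\ge t_0$. The signal is not compact, and it starts late.

*Fractional error.* Let $S=W^0+\varepsilon B^H$ in dimension one. For a step function $\phi$ supported in $[0,t]$, the variable $\zeta=\int\phi\,dS$ satisfies
$$
\|\zeta\|^2=\|\phi\|^2_{L^2}+c_H\varepsilon^2\int_{\mathbb R}|\hat\phi(u)|^2|u|^{1-2H}du,\qquad\|\mathsf k_t\zeta\|=\|\phi\|_{L^2}.
$$
For $H<1/2$, the first norm is equivalent to the Sobolev norm of order $\frac12-H$. Rellich's theorem shows that $\mathsf k_t$ is compact. Its norm is then attained, and so is less than one. For $H\ge1/2$, the two norms are equivalent, so $\mathsf k_t$ is not compact.
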